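# Finite-time stabilization by static output feedback with white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when white noise can replace an observer in finite-time stabilization. The feedback laws are continuous, time-invariant and memoryless: the control and the intensity of the injected Itô noise depend only on the present output. For a linear plant $(A,B,C)$ of any order with $\operatorname{rank}CB\ge2$, we prove that such a law can achieve global stochastic finite-time stability if and only if the plant is controllable and observable. The rank condition cannot be lowered to one, and no such law exists when $CB=0$. The noise is indispensable, since the theorem covers mechanical systems that no continuous deterministic static feedback of the same output stabilizes even asymptotically. It follows that every controllable and observable linear plant has a noisy finite-time stabilizing controller of order at most two. A local version is proved for plants with nonlinear drift. The settling time is shown to be almost surely finite, but its mean is not estimated.

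**Keywords:** Finite-time stability; Stabilization by noise; Static output feedback; Stochastic nonlinear systems.

## 1. Introduction

It has long been known that noise can stabilize a dynamical system [1,2]. Noise can also remove topological obstructions to stabilization by state feedback [3,4]. These results concern convergence as time tends to infinity.

Finite-time stability [5] was carried over to Itô equations in [6,7]. Yu, Yin and Khoo [8] then gave a Lyapunov criterion in which the diffusion term itself produces finite-time convergence. In their examples every state variable is available to the coefficients and is driven directly by noise. A deterministic feedback with the same access would also reach the origin in finite time. This leaves open whether noise can give finite-time stability from measurements that are insufficient for a deterministic law.

We study this question for static output feedback. Deciding whether a stabilizing linear gain exists is NP-hard [9,10], and there are open sets of plants for which none exists [11]. The known remedies give the controller a clock or a memory. They include periodic gains [12], time-varying dynamic feedback [13], automata [14,15], and delayed measurements, which yield prescribed-time stabilization of controllable and observable linear plants [16].

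We show that neither a clock nor a memory is needed when noise is allowed and $\operatorname{rank}CB\ge2$. Under this condition a linear plant can be made stochastically finite-time stable exactly when it is controllable and observable. This covers almost every plant with at least two inputs and two outputs, whatever its order $n\ge2$. We also show that the statement fails without noise, and that it fails for rank zero or one.

The proof borrows three ideas. Quantizing and then rescaling comes from [17]. Steering along a loop that leaves the origin and returns to it is in the spirit of Coron's return method [18]. Noise is used to leave undesirable rest points, as in [3,4]. The new step is to store the clock, the quantized measurements and the scale in the two-dimensional output itself, and to obtain stability from every initial state.

Section 2 contains preliminaries. Section 3 states and proves the main theorem. Section 4 derives two corollaries and compares them with earlier results. Section 5 treats plants of low rank and nonlinear plants, and Section 6 concludes.

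**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\|y\|_\infty=\max_i|y_i|$. We write $e_1=(1,0)^T$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. Smooth means $C^\infty$. The generator of the closed loop is $\mathcal L$.

## 2. Preliminary results

Consider the plant
$$\dot x=f(x)+Bu,\qquad y=Cx,\tag{1}$$
where $x\in\mathrm R^n$, $u\in\mathrm R^m$, $y\in\mathrm R^p$, $f$ is $C^1$ and $f(0)=0$. Put $A=f'(0)$. The plant is *linear* if $f(x)=Ax$. It is *minimal* if $(A,B)$ is controllable and $(C,A)$ is observable.

A *noisy static feedback* is a law $u\,dt=k(y)dt+\sigma(y)dW$, where $W$ is a finite-dimensional standard Brownian motion and $k,\sigma$ are continuous and vanish at zero. The closed loop is the Itô equation
$$dx=[f(x)+Bk(Cx)]dt+B\sigma(Cx)dW.\tag{2}$$

**Remark 1:** A solution means a weak solution, defined up to its explosion time. Solutions exist [19] but need not be unique, so our estimates are stated for all of them. A solution given up to its exit from a ball can be continued. Conditionally on the past at a stopping time, the future of a solution is almost surely again a solution [20, Section 6.1]. Hence an estimate valid for all solutions can be applied at stopping times.

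We use Krylov's estimate in the following form.

**Lemma 1 [21, Section 2.2]:** Let $dy=\beta_t\,dt+s\,dW$ in $\mathrm R^2$, where $s>0$ and $\beta_t$ is progressively measurable and bounded. Let $\tau$ be a stopping time not exceeding the exit time from a fixed disc. Then $\mathrm E\int_0^\tau|h(y)|dt\le c\|h\|_{L^2}$ for all Borel $h$, where $c$ depends only on $s$, the disc and the bound on $\beta_t$.

The next lemma reduces the plant to two inputs and two outputs.

**Lemma 2:** Let (1) be minimal with $\operatorname{rank}CB\ge2$. After a linear static output feedback, a restriction to two input directions and two linear combinations of outputs, and a linear change of coordinates, the plant has state $x=(y,z)\in\mathrm R^2\times\mathrm R^{n-2}$, output $y$, and equations
$$\dot y=u+d(y,z),\quad \dot z=b(y,z),\quad (d,b)=(Dz,\;Fz+Gy)+\Delta(y,z).\tag{3}$$
Here $(F,G)$ is controllable, $(D,F)$ is observable, $\Delta(0)=0$ and $\Delta'(0)=0$. If the plant is linear, then $\Delta\equiv0$.

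**Proof:** For a minimal triple there is $K_0$ such that $A_0=A+BK_0C$ is cyclic [22]. Each eigenvalue of $A_0$ then has one left and one right eigendirection. By the Hautus test, $(A_0,BP,HC)$ is minimal for generic $P\in\mathrm R^{m\times2}$ and $H\in\mathrm R^{2\times p}$. Generically $HCBP$ is also invertible, and we normalize it to the identity.

Use the splitting $\mathrm R^n=\operatorname{im}BP\oplus\ker HC$ and the output $HCx$, and absorb into $u$ the term of $\dot y$ that is linear in $y$. This gives (3). The Hautus test gives the assertions on $F$, $G$ and $D$. ∎

## 3. Stochastic finite-time stabilization theorem

We use the stability notion of [8], with the stability estimate uniform over solutions.

**Definition 1:** The origin of (2) is *stochastically finite-time stable* if no solution explodes and the following hold.

(i) Every solution almost surely reaches the origin in finite time and then stays there.

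(ii) For all $\varepsilon,r>0$ there is $\delta>0$ such that every solution with $|x(0)|<\delta$ satisfies $\mathrm P(|x(t)|<r\text{ for all }t\ge0)\ge1-\varepsilon$.

**Theorem 1:** Let (1) be linear with $\operatorname{rank}CB\ge2$. There is a noisy static feedback that makes the origin stochastically finite-time stable if and only if the plant is minimal. In that case a two-dimensional Brownian motion suffices, and $k,\sigma$ can be chosen smooth outside a subspace of codimension two.

**Remark 2:** The construction divides the $y$-plane of (3) into concentric annuli, called *cells*. In each cell $y$ makes laps along a closed curve, and its small distance from the curve serves as memory. The term $d$ displaces $y$ sideways, and the drift rounds this displacement to one of finitely many *lanes*. After several such readings the lane identifies $z$ approximately. The speed assigned to that lane then steers $z$ almost to zero.

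Weak noise prevents $y$ from lingering between lanes. Strong noise near the centre decides whether the lap is repeated or the state passes to the next smaller cell. Passage is made rare, so it is unlikely to occur before a complete lap.

The proof needs six lemmas. In them $n\ge3$, the function $\sigma$ is scalar, $W$ is two-dimensional, and the closed loop is
$$dy=[k(y)+d(y,z)]dt+\sigma(y)dW,\qquad\dot z=b(y,z).\tag{4}$$

For use in Section 5 we allow a small nonlinearity. Call (3) *$\eta$-linear* if $\|\Delta'\|\le1$ everywhere and $\|\Delta'\|\le\eta$ on the ball of radius $1/\eta$. A linear plant is $\eta$-linear for every $\eta>0$. With $\kappa=1+\|D\|+\|F\|+\|G\|$, we have
$$|d|,\ |b|\le\kappa(|y|+|z|).$$

The process $x/\epsilon$ solves (4) with $k,\sigma,\Delta$ replaced by $k(\epsilon\,\cdot)/\epsilon$, $\sigma(\epsilon\,\cdot)/\epsilon$ and $\Delta(\epsilon\,\cdot)/\epsilon$. We call this *working in the unit $\epsilon$*. Time is unchanged.

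A cell depends on an integer $L$, assumed large in terms of $\kappa$. We set
$$T=L^{-3},\qquad \kappa T\le 1/100,$$
and use $T$ both as a short time and as a small probability.

The first lemma says that no noise can confine $y$ when $z$ is large compared with the drift.

**Lemma 3:** There is $\eta\in(0,1)$, depending on $L$, with the following property. Suppose the plant is $\eta$-linear, $\rho\le\eta$, and $|k|\le\eta$ on $\{|y|\le\rho\}$. Then every solution with $|y(0)|\le\rho$ and $|z(0)|=1$ reaches $\{|y|=\rho\}$ within time $T$, with $1/2\le|z|\le2$ meanwhile, with probability at least $1-T$.

**Proof:** By observability and compactness there is $c>0$ such that, for each unit vector $z_0$, some unit vector $e$ satisfies $e\cdot De^{Ft}z_0\ge2c$ on an interval $[t_1,t_2]\subset[0,T]$ of length $c$.

Let $\tau$ be the first time that $|y|=\rho$. Up to $\tau\wedge T$, Gronwall's inequality gives $z(t)=e^{Ft}z(0)+O(\eta)$. For small $\eta$ this yields the bounds on $|z|$, and also $e\cdot(k+d)\ge c$ on $[t_1,t_2]\cap[0,\tau]$. Therefore
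$$2\rho\ge\mathrm E\,e\cdot\big(y(t_2\wedge\tau)-y(t_1\wedge\tau)\big)\ge c^2\,\mathrm P(\tau>T).$$
It suffices to take $\eta\le c^2T/2$. ∎

The next lemma provides a curve along which $z$ can first be read and then be steered.

**Lemma 4:** There exist a smooth Jordan curve $\gamma$ of length $\ell$, parametrized by arc length $\theta$ and with exterior unit normal $\nu$, constants $a\ge40\kappa$, $Z\ge7$, $\eta>0$, points
$$0<\theta_0<\theta_1<\dots<\theta_N<\theta_*=\theta_0+aT<\ell,$$
and a compact set $\mathcal W\subset C([\theta_*,\ell])$ of positive functions with integral at most $2T$, with the following properties. We have $\gamma(\theta)=(\theta,0)$ for $|\theta|\le\theta_0$, and $|\gamma|\le1$ on $[0,\theta_*]$. For every $\eta$-linear plant:

(a) For $|\zeta|\le4$, the solution of
$$\frac{dz}{d\theta}=\frac{b(\gamma,z)}{a+\gamma'\cdot d(\gamma,z)},\qquad z(\theta_0)=\zeta,\tag{5}$$
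satisfies $|z|\le5$ on $[\theta_0,\theta_*]$. The map $\psi=(\psi_1,\dots,\psi_N)$ given by
$$\psi_i(\zeta)=\left.\frac{\nu\cdot d(\gamma,z)}{a+\gamma'\cdot d(\gamma,z)}\right|_{\theta=\theta_i}$$
is injective on $\{|\zeta|\le4\}$.

(b) For $|\zeta|\le5$ there is $w\in\mathcal W$ such that the solution of
$$\frac{dz}{d\theta}=w(\theta)\,b(\gamma,z),\qquad z(\theta_*)=\zeta,\tag{6}$$
satisfies $|z|\le Z-1$ and $z(\ell)=0$.

**Proof:** (a) Choose $0<t_1<\dots<t_{N/2}<T$ such that $\zeta\mapsto(De^{Ft_i}\zeta)_i$ is injective. Start the curve with the segment $[-1/3,1/3]\times\{0\}$, and put $\theta_0=1/4$. For large $a$, continue it up to $\theta_*$ as a spiral of slowly increasing radius inside the unit disc. We can arrange that each subarc of length 20 has a horizontal and a vertical tangent. Take as $\theta_1,\dots,\theta_N$ one point of each kind within 20 of each $\theta_0+at_i$.

Use the variable $t=(\theta-\theta_0)/a$. For $|z|\le5$, the right side of (5) then has norm at most $12\kappa$ and Jacobian $F+O(\eta+1/a)$. Hence $|z|\le5$ throughout, and $\partial z/\partial\zeta=e^{Ft}+O(\eta+1/a)$. Thus $a\psi'$ is uniformly within $O(\eta+1/a)$ of a constant matrix whose rows are, up to sign and order, the rows of the $De^{Ft_i}$. For large $a$ and small $\eta$ this gives injectivity on the ball. Fix such an $a$.

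(b) By controllability there is $u(t;\xi)$, smooth in $t$ and linear in $\xi$, with
$$\int_0^Te^{F(T-t)}Gu(t;\xi)dt=\xi .$$
Choose $\beta\ge2$ with $|u|\le\beta/4$ for $|\xi|\le7$. Put $\mathbf n(t)=(\cos\omega t,\sin\omega t)^T$. Continue the curve, with increasing radius, into the spiral $(\beta+t/\omega)\mathbf n(t)$, $0\le t\le T$. On this spiral define $w_\xi$ by
$$w_\xi\,d\theta=\big(1+2u(t;\xi)\cdot\mathbf n(t)/\beta\big)dt.$$

The factor in parentheses lies in $[1/2,3/2]$. As $\omega\to\infty$ it tends weakly to 1, and its product with $\gamma$ tends weakly to $u$. So for $\Delta=0$, equation (6) along this spiral takes $\zeta$ to $e^{FT}\zeta+\xi+o(1)$, uniformly for $|\zeta|\le5$ and $|\xi|\le7$. Fix $\omega$ so that the error is at most $1/3$.

The arc constructed so far is simple. Close it smoothly by returning along a nearby parallel arc. Extend $w_\xi$ by zero to $[\theta_*,\ell]$, multiply it by a cutoff near the ends of the spiral, and add a small positive constant. This makes it continuous and positive at an arbitrarily small cost in $L^1$. We can thus keep its integral at most $2T$ and the endpoint error at most $2/3$. For small $\eta$, the error is at most 1 for every $\eta$-linear plant.

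Since $|e^{FT}\zeta|\le6$, the continuous map $\xi\mapsto\xi-z(\ell)$ sends $\{|\xi|\le7\}$ into itself. A Brouwer fixed point gives $z(\ell)=0$. Take $\mathcal W=\{w_\xi:|\xi|\le7\}$. Gronwall's inequality supplies $Z$. ∎

From now on $\eta$ is the smaller of the constants in Lemmas 3 and 4, and the plant is $\eta$-linear.

**The drift along the curve.** Fix $\mu_0\in(0,\theta_0/4)$ so small that $y=\gamma(\theta)+\mu\nu(\theta)$ defines smooth coordinates, with $|\nabla\theta|\le2$, near the *tube* $\{|\mu|\le2\mu_0\}$. Fix $R$ such that the tube lies in $\{|y|<R\}$.

The region between the tube and $\{|y|=R\}$ is a smooth annulus. By uniqueness of collars [23], there is a smooth function $g$ without critical points on the closed exterior of the tube, equal to $\mu$ near the tube and to $|y|$ for $|y|\ge R$.

Five further parameters are chosen in this order:
$$v\ \text{large},\quad V\ \text{large},\quad\rho\ \text{small},\quad J\in\mathrm N\ \text{large},\quad s\ \text{small}.\tag{7}$$
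Each need only be large or small enough in terms of $L$ and the earlier choices. The thresholds for $v,V,\rho$ will not depend on $\Delta$.

Put $h_i=(4J)^{-i}$, $M_0=\{0\}$, and
$$M_i=\{c_1h_1+\dots+c_ih_i:\ c_1,\dots,c_i\in J^{-1}\mathrm Z\cap[-1,1]\}.$$
By induction, different digit strings give points of $M_i$ at least $4h_{i+1}$ apart. Also $M_i\subset[-1/J,1/J]$.

For $\lambda\in M_N$ with digits $c=(c_1,\dots,c_N)$, let $\zeta_\lambda$ minimize $|\psi(\zeta)-c|$ over $|\zeta|\le4$. Let $z_\lambda$ solve (5) from $\zeta_\lambda$, and then (6) with a function $w_\lambda$ given by Lemma 4(b). Set
$$a_\lambda(\theta)=1/w_\lambda(\theta)-\gamma'(\theta)\cdot d(\gamma(\theta),z_\lambda(\theta)).\tag{8}$$

Divide the tube into the following sectors, where $1\le i\le N$ and $\theta_{N+1}=\ell$. The lanes of a sector are the listed values of $\mu$.

| Sector | Range of $\theta$ | Lanes |
|---|---|---|
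| merging sector | $[0,\theta_0/2)$ | $\{0\}$ |
| before the first window | $[\theta_0/2,\theta_1)$ | $\{0,\mu_0\}$ |
| window $i$ | $[\theta_i,\theta_i+h_i)$ | $\{\mu_0\}$ |
| after window $i$ | $[\theta_i+h_i,\theta_{i+1})$ | $M_i\cup\{\mu_0\}$ |

In the tube define $k^0=k_\theta\,\partial y/\partial\theta+k_\mu\nu$ as follows.

- Put $k_\mu=0$ in the part $\mu\le\mu_0/2$ of each window. Elsewhere put $k_\mu=-V\operatorname{sgn}(\mu-\lambda)$, where $\lambda$ is a nearest lane.
- Put $k_\theta=v$ if $\theta<\theta_0$ or $\mu>\mu_0/2$. Elsewhere put $k_\theta=a$ for $\theta<\theta_*$, and $k_\theta=a_\lambda(\theta)$ for $\theta\ge\theta_*$, where $\lambda$ is a point of $M_N$ nearest to $\mu$.

Put $k^0=-V\nabla g/|\nabla g|$ in the exterior of the tube, and $k^0=0$ in the region it encloses. Finally, redefine $k^0=ve_1$ on the square $S=\{\|y\|_\infty\le5\rho\}$. Then $|k^0|\le K$, where **$K$ does not depend on $\rho$, $J$ or $\Delta$**. We take $K\ge\max\{V,Z\}$.

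Call a state

- *ready* if $|z|\le3$ and $y$ lies on the right side of $S$ or on the circle $|y|=2R$;
- *clean* if $y_1=-4\rho$ and $|y_2|+|z|\le\rho^{3/2}$.

Let $\mathcal R=\{y:\|y\|_\infty\ge4\rho,\ |y|\le3R\}$.

**Lemma 5:** With the parameters chosen as in (7), there is a smooth field $k^s$, bounded by $K$ and equal to $k^0$ on $S$ and on $\{|y|\ge R\}$, with the following property. Suppose $k=k^s$ and $\sigma=s$ on $\mathcal R$. Then, with probability at least $1-T$, a solution starting at a ready state reaches a clean state at a time in $[T/2,6T]$, without leaving $\mathcal R\times\{|z|\le Z\}$.

**Proof:** On this set $|d|,|b|\le\bar d:=\kappa(3R+Z)$. Take $v,V\ge8\bar d$. An *ideal path* is a Lipschitz path in this set which starts at a ready state and has two properties.

(I1) Almost everywhere, $\dot z=b$ and
$$\dot y-d\in\bigcap_{\delta>0}\overline{\operatorname{co}}\{k^0(y'):|y'-y|<\delta\}.$$

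(I2) While $y\notin S$ stays in the interior of one sector, strictly between two adjacent lanes with midpoint $c$, the quantity $|\mu-c|$ increases at rate at least $V/2$.

Consequently, in a sector, outside $S$ and outside the lower parts of the windows, the distance from $\mu$ to the lanes decreases at rate at least $V/2$ until it vanishes. It then stays zero. In Steps 1–3 the velocity $\dot\theta$ is bounded below by a positive constant on both sides of every sector boundary that is met, so these boundaries are crossed instantly.

*Step 1: approach.* Where $k_\theta=v$ we have $3v/4\le\dot\theta\le5v/4$. Take $V$ so large that, at rate $V/2$, the coordinate $\mu$ would cross the tube before $\theta$ advances by $\theta_0/4$.

A path starting on the right side of $S$ leaves $S$ at once. It reaches the lane 0 in the merging sector and follows it to $\theta_0$.

On a path starting at $|y|=2R$, the function $g$ decreases, and the tube is entered in time $O(1/V)$. The path stays in $\mu_0\le\mu\le2\mu_0$ until it is in the merging sector. It misses $S$ when $\rho$ is small compared with $\mu_0v/V$. It may have crossed only part of the merging sector, but by $\theta=\theta_0$ it has settled on the lane 0 or the lane $\mu_0$. In the second case it makes a further turn on $\mu_0$, crosses the whole merging sector, and joins the lane 0.

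Thus every ideal path reaches $(\theta,\mu)=(\theta_0,0)$ in time $O(1/v+1/V)$. We make this time less than $T\wedge(1/\bar d)$. The value $\zeta$ of $z$ at that moment satisfies $|\zeta|\le4$.

*Step 2: reading.* Here $o(1)$ refers to $J\to\infty$, uniformly over ideal paths. While $\theta_0\le\theta\le\theta_*$, $|\mu|\le1/J$ and $|z|\le6$, we have $|d|\le a/4$. Hence $a/2\le\dot\theta\le3a/2$. In a window,
$$\frac{d\mu}{d\theta}=\frac{\nu\cdot d}{a+\nabla\theta\cdot d}\in[-1/2,1/2].\tag{9}$$

By induction, the path enters window $i$ on a lane of $M_{i-1}$ and leaves it within $h_i/2$ of that lane. It then settles on a nearest lane of $M_i$ while $\theta$ advances by $O(1/J)$. The earlier digits are unchanged.

So $|\mu|\le1/J$ persists. By Gronwall's inequality, $z$ stays within $o(1)$ of the solution of (5) from $\zeta$, and $|z|\le6$ persists too. By (9), the displacement in window $i$ is $h_i(\psi_i(\zeta)+o(1))$. The final lane $\lambda$ therefore has digits $\psi(\zeta)+o(1)$. Injectivity of $\psi$ on a compact ball gives $\zeta_\lambda=\zeta+o(1)$, and so $z(\theta_*)=z_\lambda(\theta_*)+o(1)$. This stage lasts between $2T/3$ and $2T$.

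*Step 3: steering.* The path stays on the lane $\lambda$. By (8),
$$\dot\theta=1/w_\lambda+O(|\mu|+|z-z_\lambda|).$$
Compactness of $\mathcal W$ and Gronwall's inequality give $z=z_\lambda+o(1)$ up to $\theta=\ell-5\rho$. This takes time at most $2T+o(1)$.

Since $z_\lambda(\ell)=0$ and $\gamma(\ell)=0$, equation (6) gives $z_\lambda(\ell-5\rho)=O(\rho^2)$. The path now enters $S$ and reaches $y_1=-4\rho$ in time $O(\rho)$, during which $|d|,|b|=O(\rho)+o(1)$. On arrival,
$$|y_2|+|z|=O(\rho^2)+o(1).$$
The $O$-constants do not depend on $\rho$, $J$ or $\Delta$. Choose $\rho$ small and then $J$ large. Then $|y_2|+|z|<\rho^{3/2}$ on arrival, and the total time lies in $(T/2,6T)$. Before arrival, $y\notin\partial\mathcal R$ and $|z|<Z$. The path cannot be continued in $\mathcal R$, because $\dot y_1>0$.

*Step 4: small noise.* Let $\tau$ be the first time that $y\in\partial\mathcal R$, or $|z|=Z$, or $t=6T$. Mollification and a partition of unity give smooth fields, bounded by $K$ and equal to $k^0$ on the two stated sets, that are arbitrarily close to $k^0$ in $L^2$. By Lemma 1 we can choose one, $k^s$, such that every solution from a ready state satisfies
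$$\mathrm E\int_0^\tau|k^s-k^0|(y)\,dt\le s.$$

Extend $\mu$ from the tube to a smooth function on the plane. On $[0,\tau]$ we have
$$y(t)=y(0)+\int_0^t(k^0+d)\,dt'+\mathcal E(t).$$
For each of the finitely many midpoints $c$, Tanaka's formula shows that
$$|\mu(t)-c|-\int_0^t\operatorname{sgn}(\mu-c)\,\nabla\mu\cdot(k^0+d)\,dt'-\mathcal E_c(t)\quad\text{is nondecreasing.}\tag{10}$$
The errors $\mathcal E,\mathcal E_c$ consist of integrals involving $k^s-k^0$, stochastic integrals with integrand $O(s)$, and Itô terms of size $O(s^2)$. Their suprema tend to zero in probability as $s\to0$, uniformly over solutions. By Lemma 1, no time is spent on the curves $\mu=c$ of the tube.

Suppose the lemma failed along a sequence $s\to0$. We could then select failing sample paths whose errors tend to zero. By the Arzelà–Ascoli theorem, a subsequence of the stopped paths converges uniformly, and their stopping times converge. The limit satisfies (I1) by the convergence theorem for upper semicontinuous convex differential inclusions [24]. It satisfies (I2) because the integrand in (10) is at least $V-\bar d\ge V/2$ in the region concerned.

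The limit is thus an ideal path that ends by meeting a stopping condition. By Steps 1–3 it ends at $y_1=-4\rho$, with all the required inequalities strict. The selected paths therefore eventually succeed, which is a contradiction. ∎

**The cell.** Put $r=\rho e^{-L}$. The cell is the annulus $r\le|y|\le5R$, with the following coefficients.

The drift is $k=\chi(|y|)k^s$. Here $\chi$ is smooth with values in $[0,1]$, equals 1 on $[2\rho,4R]$, and vanishes on $[0,\rho]$ and near $5R$.

The noise intensity is smooth, positive and radial. It is given by
$$\sigma=\sqrt{20v\rho}\ \text{ on }[r,2\rho],\qquad\sigma=s\ \text{ on }[3\rho,3R],\qquad\sigma=\sigma_+\ \text{ on }[4R,5R],$$
and is monotone in between. The constant $\sigma_+$ will be fixed by the surrounding cell.

**Lemma 6:** Let the parameters be chosen as in (7), with $\sqrt\rho\le T$. Consider a solution with $|y(0)|\ge\rho$, $\|y(0)\|_\infty\le4\rho$ and $|z(0)|\le2$. Let $\tau$ be the first time that $|y|=r$, or $y\in\partial S$, or $t=\sqrt\rho$. Call the event $\mathcal D=\{|y(\tau)|=r\}$ a *descent*. Then $|z|\le3$ up to $\tau$, and:

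(a) With probability at least $1-T$, either $\mathcal D$ occurs or $x(\tau)$ is ready.

(b) $\mathrm P(\mathcal D)\le12/L$.

(c) If $x(0)$ is clean, then $|z(\tau)|\le10\kappa\rho^{3/2}$ and $\mathrm P(\mathcal D)\ge c_0/L$, where $c_0=e^{-8\pi}/8$.

**Proof:** Up to $\tau$ we have $|y|\le8\rho$. Gronwall's inequality gives both bounds on $z$, and so $|d|\le4\kappa$.

For $\phi=y_1+|y|^2/(40\rho)$ and large $v$,
$$\mathcal L\phi\ge\tfrac34\chi v+\frac{\sigma^2}{20\rho}-8\kappa\ge\frac v2 .$$
The oscillation of $\phi$ on $S$ is at most $12\rho$, so $\mathrm E\tau\le24\rho/v$. For small $\rho$ this gives $\mathrm P(\tau=\sqrt\rho)\le T/2$.

(a) For small $s$, we have $s\sup_{t\le1}|W(t)|\le\rho/10$ with probability at least $1-T/2$. Suppose this holds and $y(\tau)\in\partial S$. After the last time at which $\|y\|_\infty=4\rho$, we have $k=ve_1$ and $\sigma=s$. The remaining time is therefore at most $10\rho/(v-4\kappa)$. During it, $y_1$ cannot decrease by more than $\rho/5$, and for large $v$ the change in $y_2$ is less than $\rho$. So $y(\tau)$ lies on the right side of $S$.

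For (b) and (c) we use harmonic functions $\phi$ of $y$ with $|\nabla\phi|\le2/r$ on the regions concerned. For these, $\mathcal L\phi=\chi v\,\partial_1\phi+d\cdot\nabla\phi$. If $v$ is large,
$$\mathrm E\int_0^\tau\frac{2|d|}{r}\,dt\le\frac{192\kappa e^L}{v}\le T.\tag{11}$$
This requirement on $v$ does not involve $\rho$.

(b) Take $\phi_1=\log(8\rho/|y|)+5-y_1/\rho$. It is nonnegative on $S$ and at least $L$ on $|y|=r$. Also $\partial_1\phi_1\le0$ wherever $\chi\ne0$. Hence $L\,\mathrm P(\mathcal D)\le\log8+9+T\le12$.

(c) On the rectangle $\Pi=(-5\rho,-\rho/4)\times(-\rho/4,\rho/4)$, take
$$\phi_2=e^{2\pi y_1/\rho}\cos(2\pi y_2/\rho).$$
There $0\le\phi_2\le1$ and $\partial_1\phi_2\ge0$. The function vanishes on the horizontal sides and is at most $e^{-10\pi}$ on the left side. At a clean state it is at least $e^{-8\pi}/2$.

Let $\mathcal A$ be the event that $y$ first leaves $\Pi$ through its right side, by time $\tau$. For large $L$, (11) gives
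$$\mathrm P(\mathcal A)\ge e^{-8\pi}/2-e^{-10\pi}-2T\ge e^{-8\pi}/4.$$

On $\mathcal A$, continue until $|y|=\rho$ or $t=\tau$. During this time $\chi=0$. The function $\phi_3=\log(\rho/|y|)$ starts above $\log2$ and never exceeds $L$. It ends at zero unless $\mathcal D$ occurs or $\tau=\sqrt\rho$. Thus
$$L\big(\mathrm P(\mathcal D)+T\big)\ge\mathrm P(\mathcal A)\log2-T.$$
For large $L$ this gives (c). ∎

The next lemma describes entry into a cell from outside.

**Lemma 7:** Suppose that $k=0$ and $\sigma=\sigma_+$ on $5R\le|y|\le5Re^{L'}$, where $L/2\le L'\le2L$ and
$$\sigma_+^2\ge10VRe^{L'}.\tag{12}$$
If $V$ is large in terms of $L$ and $R$, then a solution with $|y(0)|=5R$ and $|z(0)|\le1$ does the following with probability at least $1-2/L'$. It reaches a ready state on $|y|=2R$ within time $T$, keeping $|y|<5Re^{L'}$ and $|z|\le2$.

**Proof:** Put $\bar R=5Re^{2L}$, $d_*=\kappa(\bar R+2)$ and $t_*=T\wedge(1/d_*)$. Let $\tau$ be the minimum of $t_*$ and the exit time from $2R<|y|<5Re^{L'}$. Up to $\tau$ we have $|z|\le2$ and $|d|\le d_*$.

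The drift $k$ points radially inward or vanishes. At each point either $|k|=V$ or $\sigma^2\ge2V|y|$. Hence
$$\mathcal L\frac1{|y|}\ge\frac{|k|-d_*}{|y|^2}+\frac{\sigma^2}{2|y|^3}\ge\frac{V-d_*}{\bar R^2},$$
and $\mathrm E\tau=O(1/V)$. For large $V$ we get $\mathrm P(\tau=t_*)\le1/L'$. Since $\log|y|$ is harmonic, we also get
$$\mathrm E\log\frac{|y(\tau)|}{2R}\le\log\frac52+\frac{d_*\mathrm E\tau}{2R}\le1.$$
So exit through the outer circle has probability at most $1/L'$. ∎

**The feedback.** Let the plant now be linear. Fix a large integer $L_0$, and for $j\in\mathrm Z$ construct a cell with $L=L_j=2^{|j|}L_0$. Its data carry the index $j$.

First choose, for all $j$, the curves and the constants $\eta_j,Z_j,R_j,v_j,V_j,K_j$. None of these depends on any $\rho_i$. Next put
$$\alpha_j=\frac{r_j}{5R_{j+1}}=\frac{\rho_je^{-L_j}}{5R_{j+1}}.$$
Choose $\rho_j$ small enough for Lemmas 5 and 6 and for
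$$\rho_j\le\eta_j,\qquad20v_j\rho_j\le1,\qquad\alpha_jK_{j+1}\le\eta_j/2,\qquad10\kappa\rho_j^{3/2}\le\alpha_j.\tag{13}$$
Then choose $J_j$ and $s_j\le1$.

Set $\epsilon_0=1$ and $\epsilon_{j+1}=\alpha_j\epsilon_j$. On the annulus $\epsilon_jr_j\le|y|\le5\epsilon_jR_j$, use the coefficients of cell $j$ in the unit $\epsilon_j$. These annuli tile the punctured plane.

The coefficients join smoothly if cell $j+1$ has $\sigma_+=\sqrt{20v_j\rho_j}/\alpha_j$. For that cell, condition (12) with $L'=L_j$ reads $\alpha_jV_{j+1}\le10v_j$, and it follows from (13).

By (13), $\epsilon_{j+1}K_{j+1}\le\epsilon_j\eta_j/2\le\epsilon_jK_j/2$. Therefore
$$|k(y)|\le\epsilon_j\eta_j\quad\text{for }0<|y|\le\epsilon_j\rho_j.\tag{14}$$
Also $0<\sigma\le\epsilon_{j-1}$ on cell $j$. So $k$ and $\sigma$ extend continuously by $k(0)=0$ and $\sigma(0)=0$.

Define
$$Q_j=\{|y|\le\epsilon_j\rho_j,\ |z|\le\epsilon_j\},\qquad\Omega_j=\{|y|\le5\epsilon_jR_j,\ |z|\le\epsilon_jZ_j\}.$$
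Then $Q_j\subset\Omega_j\subset\operatorname{int}Q_{j-1}$. The sets $Q_j$ shrink to the origin as $j\to\infty$ and exhaust $\mathrm R^n$ as $j\to-\infty$. Put $p_j=28/L_{j^+}$, and take $L_0\ge56$, so that $p_j\le1/2$.

**Lemma 8:** With probability at least $1-p_j$, a solution starting on $\partial Q_j$ reaches the origin without leaving $\Omega_j$, and first does so at a time between $L_j^{-3}/2$ and $25/L_{j^+}$.

**Proof:** Work in the unit $\epsilon_j$, with $L=L_j$ and $T=L^{-3}$. By (13), (14) and Lemma 3, the solution reaches $|y|=\rho_j$ with $|z|\le2$, except with probability $T$. Now apply Lemma 6(a) and (b). The solution reaches a ready state within time $2T\le1/L$, except with total probability at most $2T+12/L\le13/L$.

From a ready state, call an application of Lemma 5 followed by one of Lemma 6 a *round*. Except with probability $2T$, a round lasts at most $7T$ and ends in a ready state or a descent. By Lemma 6(c), the probability that the first $L^2$ rounds all end in ready states is at most
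$$(1-c_0/L)^{L^2}\le e^{-c_0L}\le1/L .$$
So a descent from a clean state occurs within time $7/L$, except with probability $3/L$.

At this descent, in the unit $\epsilon_{j+1}$, we have $|y|=5R_{j+1}$. By Lemma 6(c) and (13) we also have $|z|\le1$. Lemma 7 then applies to cell $j+1$, and takes time at most $L_{j+1}^{-3}\le1/L$.

Thus a ready state of cell $j$ leads to a ready state of cell $j+1$ within time $8/L_j$ and inside $\Omega_j$, except with probability $5/L_j$. Repeat this for all later cells and use $\sum_{i\ge j}1/L_i\le3/L_{j^+}$. The total failure probability is at most $p_j$, and the total time is at most $25/L_{j^+}$. By continuity the solution is at the origin at the limiting time.

On this event the state is nonzero until the first lap ends, and that lap takes at least $T/2$. ∎

**Proof of Theorem 1:** *Necessity.* If the plant is not controllable, some left eigenvector $w$ of $A$ satisfies $w^*B=0$. Then $w^*x(t)=e^{\lambda t}w^*x(0)$ along every solution, and (i) fails. If the plant is not observable, a nonzero trajectory $e^{At}x_0$ has zero output. It solves (2) and never reaches the origin.

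*Sufficiency.* Apply Lemma 2. If $n=2$, take $k(y)=-y/|y|^{1/2}$ and $\sigma=0$. If $n\ge3$, use the feedback above. Apply Lemma 8 at the successive hitting times of $\partial Q_j,\partial Q_{j-1},\dots$. For every solution starting in $Q_j$ and every $i\ge1$, this gives
$$\mathrm P(x\text{ reaches }\partial Q_{j-i}\text{ before the origin})\le p_jp_{j-1}\cdots p_{j-i+1}.\tag{15}$$

*Step 1: the origin is absorbing.* Let $x(0)=0$, and fix $t>0$ and $j\ge4$. Let $\tau_1$ be the first visit to $\partial Q_j$. Let $\tau_{l+1}$ be the first visit to $\partial Q_j$ after the first return to the origin following $\tau_l$.

Given the past at $\tau_l<\infty$, Lemma 8 gives $\tau_{l+1}-\tau_l\ge L_j^{-3}/2$ with probability at least $1/2$. At most $1+2tL_j^3$ such gaps can begin by time $t$. Hence
$$\sum_l\mathrm P(\tau_l\le t)\le2+4tL_j^3.$$
By (15), the probability of reaching $\partial Q_{j-4}$ by time $t$ is at most
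$$(2+4tL_j^3)\,p_jp_{j-1}p_{j-2}p_{j-3}=O(1/L_j).$$
Letting $j\to\infty$ shows that $x\equiv0$ almost surely.

*Step 2: stability and nonexplosion.* By Step 1 and (15), a solution starting in $Q_j$ ever reaches $\partial Q_{j-i}$ with probability at most $2^{1-i}p_j$. Letting $i\to\infty$ excludes explosion. Taking $i=1$ and $j$ large proves (ii).

*Step 3: a solution almost surely leaves every compact set $\mathcal K$ with $0\notin\mathcal K$.* Let $\tau$ be the exit time. For $\delta>0$ put
$$\varphi(\varrho)=\int_0^\varrho\big((t-\delta)^+\big)^2e^{Mt}dt,$$
so that $\varphi''\ge M\varphi'\ge0$. On $\mathcal K\cap\{|y|\ge\delta\}$ the drift is bounded and $\sigma$ is bounded away from zero. For large $M$ we therefore have $\mathcal L\varphi(|y|)\ge\varphi'(|y|)$ on $\mathcal K$.

The bounded submartingale $\varphi(|y(t\wedge\tau)|)$ converges, and $\int_0^\tau\varphi'(|y|)dt<\infty$ almost surely. On $\{\tau=\infty\}$ this forces $\limsup|y(t)|\le\delta$. Since $\delta$ is arbitrary, $y(t)\to0$ on that event.

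Now take $\delta$ small. At the points of $\mathcal K$ with $|y|\le\delta$, the norm $|z|$ is bounded away from zero. So Lemma 3, with $L=L_0$ and in the unit $|z|$, applies at each of these points. It shows that $|y|$ reaches $\delta$ with probability at least $1/2$.

For each integer $l$, the event $\{\tau=\infty,\ |y(t)|<\delta\text{ for all }t\ge l\}$ thus has conditional probability at most $1/2$ at all times after $l$. By Lévy's zero–one law it is a null event. Hence $\tau<\infty$ almost surely.

*Step 4: finite-time attraction.* A nonzero state lies between two consecutive surfaces $\partial Q_j$. By Step 3 the solution almost surely meets one of them. By Lemma 8 it then reaches the origin with probability at least $1/2$.

This holds for every solution from every state. So the conditional probability of reaching the origin is at least $1/2$ at all times, and Lévy's zero–one law shows that the origin is reached almost surely. With Step 1 this proves (i). ∎

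**Remark 3:** Since $L_0$ can be arbitrarily large, Lemma 8 gives any prescribed settling time, with any prescribed probability below one, for initial states on the surfaces $\partial Q_j$. From other states the wait before meeting a surface may be very long. We do not prove that the mean settling time is finite. The construction uses the exact model and very large constants, so it is an existence proof and is not suited to simulation.

## 4. Comparisons with the existing results

The criteria of [6,7,8] test a given closed loop, and when they apply they also bound the mean settling time. Theorem 1 decides whether a finite-time stable closed loop exists under a constraint on information. Two corollaries show how it differs from earlier stabilization results.

**Corollary 1:** Every minimal linear plant can be made stochastically finite-time stable by a continuous, time-invariant, noisy output feedback controller with $(2-\operatorname{rank}CB)^+$ internal states. Stability holds for the joint state of the plant and the controller.

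**Proof:** Append that many integrators, each with its own input and output. The enlarged plant is minimal, and its matrix $CB$ has rank at least two. Apply Theorem 1. ∎

**Corollary 2:** Let $\Sigma$ be a real $m\times m$ matrix with $m\ge2$, and consider
$$\ddot q+\Sigma q=u,\qquad y=\dot q.\tag{16}$$
A noisy static feedback achieving stochastic finite-time stability exists if and only if $\det\Sigma\ne0$. If $\det\Sigma<0$, no continuous law $u=k(y)$ with $k(0)=0$ makes the origin even locally asymptotically stable.

**Proof:** The plant is controllable and $CB=I$. It is observable exactly when $\det\Sigma\ne0$. So the first statement follows from Theorem 1.

The second is the classical index obstruction. For $0\le\lambda\le1$, the field $(q,y)\mapsto(y,-\Sigma q+\lambda k(y))$ vanishes only at the origin. Its index there is therefore $\operatorname{sgn}\det\Sigma=-1$. An asymptotically stable equilibrium of a continuous field in $\mathrm R^{2m}$ has index $+1$ [18, Section 11.1]. ∎

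We point out three differences from the existing theory.

**(I)** Stabilizability by a linear static gain is NP-hard to decide [9,10]. When $\operatorname{rank}CB\ge2$, finite-time stabilizability by noisy static feedback is decided by the two Kalman rank tests. For example, Theorem 1 applies to almost every plant in the open set of [11], where every linear gain fails.

**(II)** The laws in [12–17] use time, past measurements or an internal state. The law in Theorem 1 uses none of these. The order in Corollary 1 is independent of $n$, whereas a reduced-order observer has $n-\operatorname{rank}C$ states.

**(III)** In the examples of [8], noise produces a convergence that a deterministic law could also produce. In Corollary 2 no continuous deterministic static law can replace it.

**Example 1:** Take $\Sigma=\operatorname{diag}(1,-1)$ in (16). This is a particle at a saddle of its potential, with only the velocity measured. The classical Kelvin–Tait–Chetaev theory shows that gyroscopic and dissipative forces cannot stabilize it. By Corollary 2, no continuous function of the velocity can. Nevertheless, a random force whose mean and intensity depend only on the velocity brings the particle to rest exactly at the saddle. This happens in finite time, almost surely, from every initial state, and the rest state is stable in probability.

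## 5. Plants of low rank and nonlinear plants

We first show that the rank condition in Theorem 1 cannot be lowered.

**Theorem 2:** (a) If (1) is linear and $CB=0$, no noisy static feedback makes the origin stochastically finite-time stable.

(b) The same conclusion holds for the minimal plant $\ddot q=q+u$, $y=\dot q$, which has $CB=1$.

**Proof:** (a) Suppose such a feedback exists. Take $\delta$ from Definition 1(ii), with $r=1$ and $\varepsilon=1/2$. Cut off $k$ and $\sigma$ to compact support, without changing (2) on the unit ball, and then mollify them.

Since $CB=0$, every smooth field $Bh(Cx)$ is divergence-free, and the Itô–Stratonovich correction vanishes. By Liouville's formula for stochastic flows [25], the mollified flows have Jacobian determinant $e^{t\operatorname{Tr}A}$. Let $x(0)$ be uniformly distributed on $\{|x|<\delta\}$. The density of $x(t)$ is then bounded independently of the mollification.

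The laws of the mollified solutions are tight. A limit point solves the cut-off equation and has the same density bound, so $\mathrm P(x(t)=0)=0$ for every $t$. However, it solves (2) until it leaves the unit ball. By Definition 1, with probability at least $1/2$ it stays in that ball and vanishes for all large $t$. This is a contradiction.

(b) Replace $k(y),\sigma(y)$ by $k(y^+),\sigma(y^+)$, and take a solution with $q(0)=1$ and $y(0)=0$. As long as $q>0$, we have $\dot y=q>0$ on every interval where $y<0$. So $y$ cannot become negative, and $q$ never decreases. This process also solves the original closed loop, and it never reaches the origin. ∎

Next we give a linearization principle.

**Theorem 3:** Let (1) be minimal with $\operatorname{rank}CB\ge2$, where $f$ is any $C^1$ function with $f(0)=0$. Then there is a noisy static feedback with the following property. For all $\varepsilon,r>0$ there is $\delta>0$ such that every solution with $|x(0)|<\delta$, with probability at least $1-\varepsilon$, stays in $\{|x|<r\}$ and vanishes from some finite time on.

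**Proof:** Apply Lemma 2. If $n=2$, the law $k(y)=-y/|y|^{1/2}$ dominates $\Delta$ near the origin. Let $n\ge3$. As the claim is local, we may cut off $\Delta$ so that $\|\Delta'\|\le1$ everywhere. Since $\Delta'(0)=0$, for each $\eta$ the plant is $\eta$-linear in all sufficiently small units.

Use only the cells with $j\ge0$. Choose $\epsilon_0$ so that the plant is $\eta_0$-linear in every unit $\epsilon\le\epsilon_0$. Choose $\rho_0,\rho_1,\dots$ successively as before, requiring also that the plant be $\eta_{j+1}$-linear in the unit $\epsilon_{j+1}$. This is possible because the constants and thresholds up to $\rho_j$ do not depend on $\Delta$. Then construct the drift of cell $j$ for the plant in the unit $\epsilon_j$. Outside cell 0, take $k=0$ and $\sigma$ constant.

Lemmas 3–7 were proved for $\eta$-linear plants, so Lemma 8 holds for $j\ge1$. Steps 1 and 2 in the proof of Theorem 1 give absorption at the origin and stability in probability. Step 3 applies to compact subsets of $Q_0\setminus\{0\}$. The argument of Step 4 then shows that a solution starting in $Q_0$ almost surely reaches the origin or $\partial Q_0$. The probability of reaching $\partial Q_0$ tends to zero with $|x(0)|$. ∎

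## 6. Conclusion

For linear plants with $\operatorname{rank}CB\ge2$, controllability and observability are necessary and sufficient for stochastic finite-time stabilization by continuous static output feedback with white noise. The statement fails without noise and fails for smaller rank. The sufficiency holds locally for plants with nonlinear drift. Two questions remain open: which plants with $\operatorname{rank}CB=1$ can be stabilized in this way, and whether the mean settling time can always be made finite.
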